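# Incentivized Reinforcement Learning in Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized reinforcement learning, a principal learns an unknown Markov decision process through self-interested agents. An agent follows a recommended policy only if it is optimal given what she can infer. The existing guarantee requires a number of episodes exponential in $SAH$, the product of the numbers of states, actions and steps. We give an exactly Bayesian incentive-compatible algorithm that reaches an $\epsilon$-optimal policy in $\tilde O(\mathrm{poly}(S,A,H)/\epsilon^2)$ episodes and has Bayesian regret $\tilde O(\mathrm{poly}(S,A,H)\sqrt K)$ over $K$ episodes. It needs no payments or initial data, and it allows correlated priors. The prior probability of a low reward, previously raised to the power $-SAH$, enters only through its logarithm. We also show that this logarithm is necessary, and that visiting every reachable state-action pair can require exponentially many episodes.

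## 1 Introduction

We study a principal who wishes to learn a Markov decision process (MDP) but cannot act in it. Each episode is played by a new agent who cares only about her own reward, as when a navigation service suggests a route to a driver. The principal has seen the earlier episodes and the agent has not. An algorithm is *Bayesian incentive-compatible* (BIC) if following its recommendation is always in the agent's interest. Agents prefer to leave exploration to others, so it is not obvious that such an algorithm can learn.

For multi-armed bandits the problem is well developed [1, 2]. With independent arms, Sellke and Slivkins [3] show that Thompson sampling is BIC once every arm has been sampled enough, and they characterize the cost of collecting those samples. This approach has been extended to combinatorial and linear bandits [4, 5, 6]. An MDP presents two further difficulties. It has $A^{SH}$ policies with strongly correlated values, and the principal does not know which policies reach which states.

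Simchowitz and Slivkins [7] introduced the problem for MDPs. Their algorithm, Hidden Hallucination, occasionally pretends that all explored rewards are low, which sends the agent toward unexplored states. Its running length is proportional to $f^{-SAH}$, where $f$ is the prior probability that a single mean reward is small. To our knowledge, it has remained open whether a BIC algorithm can learn an MDP in polynomially many episodes.

We show that it can, under conditions that include the reward-independent priors of [7]. Their goal was to visit everything reachable, and for that goal exponential time is unavoidable (Theorem 3). Finding a near-optimal policy is much cheaper: the factor $f^{-SAH}$ becomes a polynomial in $SAH\log(1/f)$.

Our algorithm first obtains a good policy with exponentially small probability, and then doubles that probability repeatedly. A principal who is still learning samples an MDP from its posterior and imitates what an informed principal would say in that MDP. The imitation has exactly the distribution of the informed message, so one can be hidden among the other. The main work is to show that agents' best responses to this mixture lose very little value at each doubling.

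Several ingredients come from earlier work. Hiding exploration among exploitation is due to [2], geometric growth of the exploration probability appears in [3], and feigning low rewards is due to [7]. Posterior sampling for MDPs was proposed by Strens [8]. We use the distributional identity and the confidence-set analysis of Osband, Russo and Van Roy [9] and Russo and Van Roy [10].

## 2 Problem formulation

An MDP has $S$ states, at most $A$ actions per state, horizon $H$ and a fixed initial state. There are at most $Z=SAH$ *triples* $z=(s,a,h)$. A visit to $z$ produces a reward with mean $\theta_z$ and, independently, a next state drawn from $P_z$. We take rewards to be Bernoulli, since the principal can replace a reward in $[0,1]$ by a coin flip with that mean. The model $M=(\theta,P)$ is drawn once from a commonly known prior.

A policy $\pi$ assigns an action to each state and step. Its value is $V^M(\pi)=\sum_z d^{P,\pi}(z)\theta_z$, where $d^{P,\pi}(z)$ is the probability of visiting $z$. Let $\pi^M$ be an optimal policy and let $\mathrm{OPT}=\mathbb E V^M(\pi^M)$.

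In episode $k$ the principal recommends a policy $\pi_k$ and observes the resulting trajectory. The agent knows the prior, the algorithm and $k$. The algorithm is BIC if
$$
\mathbb E\big[(V^M(\pi)-V^M(\pi'))\,\mathbf 1\{\pi_k=\pi\}\big]\ge0\qquad\text{for all }k,\pi,\pi'. \tag{1}
$$
As usual, agents follow BIC recommendations. We measure performance by
$$
\Delta_k=\mathrm{OPT}-\mathbb E V^M(\pi_k),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k .
$$

Some condition on the prior is necessary, since an action that always looks worse than another can never be recommended. Let $M_{-z}$ consist of $P$ and all mean rewards other than $\theta_z$. We assume that there are $r>0$ and a function $f>0$ such that, almost surely, for every $z$ and $x>0$,
$$
\mathbb E[\theta_z\mid M_{-z}]\ge r,\qquad \mathbb P(\theta_z\le x\mid M_{-z})\ge f(x). \tag{2}
$$
The prior on $P$ is unrestricted. If the mean rewards are independent of each other and of $P$, these are the parameters used in [7]. For independent uniform mean rewards, $r=1/2$ and $f(x)=x$.

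## 3 Staggered posterior sampling

We describe the algorithm through *signals*. In each episode the principal forms a finite-valued signal $\sigma$ from its history and private randomness. It recommends the first policy, in a fixed order, that maximizes $\mathbb E[V^M(\pi)\mid\sigma]$. This is well defined by induction over episodes. Summing over the signals that lead to $\pi$ gives (1), so every such algorithm is BIC. Moreover, for every set $\Sigma$ of signals, the rule maximizes $\mathbb E[V^M(\phi(\sigma))\mathbf 1\{\sigma\in\Sigma\}]$ over all maps $\phi$.

The algorithm runs in epochs. An epoch has integer parameters $I\ge1$ and $1\le t\le 2^I$, and a parameter $\ell\ge1$ such that
$$
\mathbb E[(1-\theta_z)^t\mid M_{-z}]\ge e^{-\ell}\qquad\text{almost surely, for all }z. \tag{3}
$$
Put $N=4^I$ and $J=\lceil 2Z\ell\rceil+2I$. The epoch receives a fallback policy $Y_{\rm old}$ and ends with a *kept* policy $Y$.

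---

**Algorithm: one epoch of staggered posterior sampling**

Privately draw a *rank* $G\in\{0,\dots,J\}$ with $\mathbb P(G=j)=q_j:=2^j/(2^{J+1}-1)$. Unless stated otherwise, signal $(\mathrm{idle},Y_{\rm old})$.

**Probing.** For each $m=2^I,2^{I+1},\dots,4^I$, run a phase of $N$ episodes. Let $\Xi$ be the record of states and actions so far in this phase.

- If $G=0$, signal $(\mathrm{probe},\Xi)$.
- If $G=J-I$, signal $(\mathrm{probe},\Xi)$ as long as every triple with at least $m$ visits in this phase gave reward $0$ on its first $t$ visits in the phase.

If $G=0$, then after the last phase sample $\hat M$ from the posterior given all probing data, and keep $Y=\pi^{\hat M}$.

**Generations.** For $j=1,\dots,J$, let $\kappa_{j-1}(\cdot\mid M)$ be the law of $Y$ given $M$ and $G=j-1$. Run stages $i=0,\dots,I$, where stage $i$ consists of $2^{I-i}$ slots of $4^i$ episodes.

- If $G=j-1$, signal $(\mathrm{copy},Y)$ in every episode.
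- If $G=j$, choose one slot uniformly in each stage and call its episodes *active*. In an active episode, sample $\hat M$ from the posterior given the earlier active episodes, sample $\hat Y\sim\kappa_{j-1}(\cdot\mid\hat M)$, and signal $(\mathrm{copy},\hat Y)$.

If $G=j$, then after stage $I$ keep as $Y$ the recommendation of a uniformly chosen active episode of that stage.

---

Only one rank occurs in a given run. The others matter because the agent does not know which one it is. The kernels $\kappa_j$ are determined by the prior and the algorithm, so the principal can compute them without data.

### 3.1 Main results

Define
$$
L(x)=SAH\Big(1+\log\frac1{f(x)}\Big),\qquad \Gamma=H^2S\sqrt A+\frac{H^3}{r}.
$$
The notation $\tilde O$ hides absolute constants and powers of the logarithms of $L$, $1/r$, and $1/\epsilon$ or $K$.

**Theorem 1.** *Assume (2). Let $\epsilon\in(0,1]$ and $L=L(r\epsilon/(48H^2))$. There is a BIC algorithm with $\Delta_k\le\epsilon$ in every episode after the first $\tilde O(L^3\Gamma^2/\epsilon^2)$.*

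**Theorem 2.** *Assume (2). Let $K\ge4$ and $L=L(K^{-1/2})$. There is a BIC algorithm with*
$$
\mathrm{Regret}(K)=\tilde O\big(L^{3/2}\,\Gamma\sqrt K\big).
$$

If $f(x)$ is at least polynomial in $x$, as for independent Beta rewards, then $L$ is $SAH$ times a logarithm. The regret then has the same order in $K$ as the rate $\tilde O(\sqrt{SAH^3K})$ available without incentives [11].

The next result, proved in Appendix A, shows that a factor of $L$ is necessary. It also separates learning from exhaustive exploration.

**Theorem 3.** *Let $S\ge4$, $A,H\ge2$, $0<f_0\le2^{-8}$ and $n=(S-3)A(H-1)$. Each statement below holds for some prior with independent rewards that satisfies (2) with $r=1/17$ and $f\equiv f_0$.*

*(a) Given $0<\epsilon\le H/80$, any BIC algorithm with $\Delta_k\le\epsilon$ has*
$$
k\ge\min\Big\{\frac{nH\log(1/f_0)}{1280\,\epsilon},\ \frac{f_0^{-n/16}}6\Big\}.
$$

*(b) There is an action at the initial state that every BIC algorithm needs at least $f_0^{-n/8}/6$ episodes to try with probability $1/2$.*

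## 4 Kept versus sampled policies

Fix a generation $j$ and condition on $G=j$. This does not change the law of $M$. Number the active episodes $k=1,2,\dots$. Let $D_k$ be the data from the earlier active episodes, let $(\hat M_k,\hat Y_k)$ be the samples, and let $\xi_k$ be the trajectory. For the analysis, draw $\tilde Y\sim\kappa_{j-1}(\cdot\mid M)$ independently of everything else given $M$.

For a map $\phi$ from policies to policies, define
$$
e(\phi)=\mathbb E V^M(\phi(\tilde Y)),\qquad g_k(\phi)=\mathbb E V^M(\phi(\hat Y_k)).
$$
In an episode of stage $i$, a copy signal comes from rank $j-1$ with probability $q_{j-1}$. It comes from rank $j$ with probability $\eta_iq_{j-1}$, where $\eta_i=2^{i+1-I}$. The map $\phi_k$ that turns copy signals into recommendations therefore satisfies
$$
\phi_k\in\arg\max_\phi\ \{e(\phi)+\eta_i\,g_k(\phi)\}. \tag{4}
$$
Ties are broken in a fixed order. Hence, by induction on $k$, neither the law of $(M,D_k)$ nor $\phi_k$ depends on which slots were chosen.

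Given $D_k$, the models $M$ and $\hat M_k$ have the same law [9, 10]. Applying $\kappa_{j-1}$ to each gives the identity we need.

**Lemma 1.** *$(D_k,M,\tilde Y)$ and $(D_k,\hat M_k,\hat Y_k)$ have the same law.*

We compare $e$ and $g_k$ through confidence sets. Write $\mathrm{Hel}^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$ and $\iota=8S\log(ZN)$. Let $\mu_z^M$ be the joint law of the reward and next state at $z$. For data $D$, let $n_D(z)$ be the number of visits to $z$ and $\hat\mu_z$ the empirical law. Define
$$
\mathcal C(D)=\{M:\ \mathrm{Hel}^2(\hat\mu_z,\mu_z^M)\le\iota/n_D(z)\text{ for all visited }z\}.
$$
Let $b_D(z)=\min\{1,2\sqrt{\iota/n_D(z)}\}$, which is $1$ for unvisited $z$. A trajectory $\xi$ through $z_1,\dots,z_H$ has width $w_D(\xi)=\min\{1,\sum_h b_D(z_h)\}$. Let $W_D(M,\pi)$ be its mean when $\pi$ is played in $M$. Finally, let $\mathrm{hit}_U(P,\pi)$ be the probability of visiting a set $U$ of triples.

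The following standard facts are proved in Appendix B.

**Lemma 2.**

*(a) Let $D$ consist of at most $N^2$ adaptively collected episodes, and let $u\ge\iota$. With probability at least $1-e^{\iota-u}/N$, we have $\mathrm{Hel}^2(\hat\mu_z,\mu_z^M)\le u/n_D(z)$ for all visited $z$.*

*(b) If $M,M'\in\mathcal C(D)$, the laws of the trajectory of $\pi$ in $M$ and $M'$ are within total variation distance $2W_D(M,\pi)$.*

*(c) Over any $n$ consecutive active episodes, $\sum_k w_{D_k}(\xi_k)\le6\sqrt{\iota ZHn}$.*

*(d) If $\mathrm{Hel}^2(P_z,P'_z)\le\beta$ for all $z\notin U$, then $\mathrm{hit}_U(P,\pi)\le2\,\mathrm{hit}_U(P',\pi)+2H\beta$.*

The next lemma controls the difference between $e$ and $g$ on a map both when that map is used and at all later times. Put $c=42H\sqrt{\iota ZH}$.

**Lemma 3.** *There are numbers $\delta_k\ge0$, whose average over stage $i$ is at most $c2^{-i}$, such that*
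$$
|e(\phi_k)-g_{k'}(\phi_k)|\le\delta_k\qquad\text{for all }k'\ge k.
$$

*Proof.* Let $\mathrm{tv}_k(\phi)$ be the expected total variation distance between the trajectory laws of $\phi(\hat Y_k)$ in $M$ and in $\hat M_k$. Lemma 1 gives $e(\phi)=\mathbb E V^{\hat M_k}(\phi(\hat Y_k))$, so
$$
|e(\phi)-g_k(\phi)|\le H\,\mathrm{tv}_k(\phi).
$$

By Lemmas 1 and 2(a), each of $M$ and $\hat M_k$ lies outside $\mathcal C(D_k)$ with probability at most $1/N$. Put
$$
\omega_k=\mathbb E W_{D_k}(M,\phi_k(\hat Y_k))+1/N=\mathbb E w_{D_k}(\xi_k)+1/N.
$$
Lemma 2(b) gives $\mathrm{tv}_k(\phi_k)\le2\omega_k$. For $k'\ge k$,
$$
\begin{aligned}
\mathbb E W_{D_{k'}}(\hat M_{k'},\phi_k(\hat Y_{k'}))
&=\mathbb E W_{D_{k'}}(M,\phi_k(\tilde Y))\\
&\le\mathbb E W_{D_k}(M,\phi_k(\tilde Y))\\
&=\mathbb E W_{D_k}(\hat M_k,\phi_k(\hat Y_k))\\
&\le\mathbb E W_{D_k}(M,\phi_k(\hat Y_k))+\mathrm{tv}_k(\phi_k)\ \le\ 3\omega_k-1/N.
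\end{aligned}
$$
The equalities are Lemma 1. The first inequality holds because widths shrink as data accumulate, and the second because widths lie in $[0,1]$.

Apply Lemma 2(b) with $\hat M_{k'}$ as the first model to get $\mathrm{tv}_{k'}(\phi_k)\le6\omega_k$. Take $\delta_k=6H\omega_k$. By Lemma 2(c), the average of $\omega_k$ over stage $i$ is at most $7\sqrt{\iota ZH}\,2^{-i}$. ∎

## 5 Analysis

Let $u_j=\mathbb E[V^M(Y)\mid G=j]$. We show that $u_j$ is nearly as large as $u_{j-1}$, and then that $u_0$ is nearly $\mathrm{OPT}$.

### 5.1 Doubling the probability of a good policy

This step holds for every prior. In generation $j$, let $e_i$ be the average of $e(\phi_k)$ over the active episodes of stage $i$.

**Lemma 4.** *Each of $e_0,\dots,e_I$ and $u_j$ is at least $u_{j-1}-8Ic\,2^{-I}$.*

*Proof.* Stage $0$ has one active episode. Comparing $\phi_1$ with the identity map in (4) gives
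$$
e_0\ge u_{j-1}-\eta_0H\ge u_{j-1}-c2^{-I}.
$$

Now let $k'$ be in stage $i\ge1$ and $k$ in stage $i-1$. By (4),
$$
e(\phi_{k'})+\eta_ig_{k'}(\phi_{k'})\ge e(\phi_k)+\eta_ig_{k'}(\phi_k).
$$
Applying Lemma 3 to both sides yields
$$
(1+\eta_i)\big(e(\phi_{k'})-e(\phi_k)\big)\ge-\eta_i(\delta_{k'}+\delta_k).
$$
Averaging over $k$ and $k'$, we obtain
$$
e_i\ge e_{i-1}-3\eta_ic2^{-i}=e_{i-1}-6c2^{-I}.
$$

Finally, $u_j$ is the average of $g_k(\phi_k)$ over stage $I$, so $u_j\ge e_I-c2^{-I}$. The losses total at most $(6I+2)c2^{-I}\le8Ic2^{-I}$. ∎

The slots are chosen to balance these losses. The weight $\eta_i$ of the learning principal doubles whenever its error bound halves, and a whole generation takes fewer than $2N$ episodes.

### 5.2 Obtaining the first good policy

Fix a probing phase with threshold $m$. Given the record $\Xi$, let $U$ be the set of triples with fewer than $m$ visits. Let $\nu$ be the law of $M$ given the signal $(\mathrm{probe},\Xi)$, and let $\pi_\Xi$ be the recommendation.

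**Lemma 5.** *We have $\nu\le q_0^{-1}\,\mathbb P(M\in\cdot\mid\Xi,G=0)$. Moreover, for every policy $\pi$,*
$$
r\,\mathbb E_\nu\mathrm{hit}_U(P,\pi)\le H\,\mathbb E_\nu\mathrm{hit}_U(P,\pi_\Xi)+2H\ell/t .
$$

*Proof.* While they probe, ranks $0$ and $J-I$ choose policies by the same function of the record. Let $p_P(\Xi)$ be the probability that rank $0$ produces $\Xi$. It depends on $M$ only through $P$. Given $M$, rewards are independent of transitions, so the signal has probability
$$
p_P(\Xi)\,(q_0+q_{J-I}\chi),\qquad\text{where }\chi=\prod_{z\notin U}(1-\theta_z)^t .
$$
The second factor lies in $[q_0,1]$, which proves the first claim.

For $z\in U$, this factor does not involve $\theta_z$. Hence $\mathbb E_\nu[\theta_z\mid P]\ge r$ by (2).

For $z\notin U$, condition on $M_{-z}$ and reweight the law of $\theta_z$ by $(1-\theta_z)^t$. Let $\bar\theta$ be the new mean. By (3) and $\log(1-\theta)\le-\theta$, the relative entropy of the new law with respect to the old is at most $\ell-t\bar\theta$. It is nonnegative, so $\bar\theta\le\ell/t$. Consequently
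$$
\mathbb E[\theta_z\chi\mid P]\le(\ell/t)\,\mathbb E[\chi\mid P].
$$
Applying (3) to one factor at a time also gives $\mathbb E[\chi\mid P]\ge e^{-Z\ell}$. Therefore
$$
\mathbb E_\nu[\theta_z\mid P]\le\frac{q_0}{q_{J-I}}e^{Z\ell}+\frac\ell t\le2^{-I}+\frac\ell t\le\frac{2\ell}t .
$$

The second claim now follows from $\mathbb E_\nu V^M(\pi)\le\mathbb E_\nu V^M(\pi_\Xi)$ and
$$
\mathrm{hit}_U(P,\pi)\le\sum_{z\in U}d^{P,\pi}(z)\le H\,\mathrm{hit}_U(P,\pi).\qquad ∎
$$

**Lemma 6.** *With $\iota'=\iota+J+1$,*
$$
\mathrm{OPT}-u_0\le\frac{8H^2\ell}{rt}+\frac{192H^3\iota'}{r\,2^I}.
$$

*Proof.* Condition on $G=0$. We first show that poorly sampled triples become hard to reach.

Let $\mathcal P$ be the set of transition kernels within squared Hellinger distance $\iota'/m$ of the empirical transitions of $\Xi$ at every $z\notin U$. Taking marginals does not increase Hellinger distance, so Lemma 2(a) gives
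$$
\mathbb P(P\notin\mathcal P)\le e^{-J-1}/N\le q_0/N.
$$
By Lemma 5, the quantity $\tau=\nu(P\notin\mathcal P)$ satisfies $\mathbb E\tau\le1/N$.

Suppose the true kernel $P$ is in $\mathcal P$, and write $P'$ for a kernel drawn from $\nu$. Any two members of $\mathcal P$ satisfy Lemma 2(d) with $\beta=4\iota'/m$. Thus, for every $\pi$,
$$
\begin{aligned}
\mathrm{hit}_U(P,\pi)&\le2\,\mathbb E_\nu\mathrm{hit}_U(P',\pi)+8H\iota'/m+\tau,\\
\mathbb E_\nu\mathrm{hit}_U(P',\pi_\Xi)&\le2\,\mathrm{hit}_U(P,\pi_\Xi)+8H\iota'/m+\tau .
\end{aligned}
$$
Lemma 5 links these inequalities. Since $H/r\ge1$, we get
$$
\max_\pi\mathrm{hit}_U(P,\pi)\le\frac Hr\Big(4\,\mathrm{hit}_U(P,\pi_\Xi)+\frac{24H\iota'}m+3\tau+\frac{4\ell}t\Big).
$$

At most $Zm$ episodes of the phase visit the current set $U$, and this set shrinks to a final value $U_m$. Take expectations, add $1/N$ for the event $P\notin\mathcal P$, and average over the $N$ episodes:
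$$
\mathbb E\max_\pi\mathrm{hit}_{U_m}(P,\pi)\le\frac Hr\Big(\frac{4Zm}N+\frac{24H\iota'}m+\frac4N+\frac{4\ell}t\Big)\le\frac{Cm}N+\zeta .
$$
Here $C=32H^2\iota'/r$ and $\zeta=4H\ell/(rt)$. We used $m^2\ge N$ and $Z\le\iota'$.

Let $D$ be the data from all phases. For every real $v>0$,
$$
\mathbb E\max_\pi\mathrm{hit}_{\{z:\,n_D(z)<v\}}(P,\pi)\le\frac{C(\sqrt N+2v)}N+\zeta. \tag{5}
$$
For $v\le N$, this follows from the phase with the smallest threshold $m\ge v$. For $v>N$ the right side exceeds $1$.

A trajectory of width greater than $y$ visits a triple with $n_D(z)<4H^2\iota/y^2$. We integrate (5) over $y$ and use $8H^2\iota\le C/4$:
$$
\mathbb E W_D(M,\pi^M)\le\zeta+\frac C{\sqrt N}+\int_0^1\min\Big\{1,\frac{C^2}{4Ny^2}\Big\}dy\le\zeta+\frac{2C}{\sqrt N}.
$$

Since $(D,\hat M)$ and $(D,M)$ have the same law, Lemma 2(a) and (b) give
$$
\mathrm{OPT}-u_0=\mathbb E\big[V^{\hat M}(\pi^{\hat M})-V^M(\pi^{\hat M})\big]\le2H\Big(\mathbb E W_D(M,\pi^M)+\frac1N\Big)\le2H\zeta+\frac{6HC}{\sqrt N}.\qquad ∎
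$$

### 5.3 Counting episodes and regret

An epoch has length $T=(I+1)N+J(2N-2^I)$, which lies between $JN$ and $3JN$. By Lemmas 4 and 6, every $u_j$, and every $e_i$ in every generation, is at least $\mathrm{OPT}-\varepsilon_I$, where
$$
\varepsilon_I=\frac{8H^2\ell}{rt}+\frac{192H^3\iota'/r+8IJc}{2^I}. \tag{6}
$$
In particular, $\mathbb E V^M(Y)\ge\mathrm{OPT}-\varepsilon_I$ at the end of the epoch. The last numerator in (6) is at most $Z\ell\,\Gamma$ times a polynomial in $I$ and $\log Z$.

*Proof of Theorem 1.* Set
$$
x=\frac{r\epsilon}{48H^2},\qquad \lambda=1+\log\frac1{f(x)},\qquad t=\lceil\lambda/x\rceil,\qquad \ell=3\lambda.
$$
Condition (3) holds because $f(x)(1-x)^t\ge e^{1-\lambda-2xt}\ge e^{-3\lambda}$. The first term of (6) is at most $\epsilon/2$.

Choose the least $I$ for which $2^I\ge t$ and the second term is at most $\epsilon/2$. Then $2^I=\tilde O(L\Gamma/\epsilon)$ and $J=\tilde O(L)$, so $T=\tilde O(L^3\Gamma^2/\epsilon^2)$. Run one epoch with any fallback, and signal $Y$ thereafter. The resulting recommendation has expected value at least $\mathbb E V^M(Y)\ge\mathrm{OPT}-\epsilon$. ∎

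*Proof of Theorem 2.* Run epochs $I=1,2,\dots$ with $t=2^I$ and $\ell=2(1+\log(1/f(K^{-1/2})))$. Each kept policy is the next epoch's fallback, and the first fallback is arbitrary. Write $J_I$ for the value of $J$ in epoch $I$, and put $\varepsilon_0=H$.

Let epoch $I^*$ contain episode $K$. If $I^*\ge2$, then $J_{I^*-1}4^{I^*-1}\le K$. Since $J_I\ge4$ and $K\ge4$, every epoch used has $t\le\sqrt K$. Hence $(1-K^{-1/2})^t\ge1/4$, and (3) holds.

We bound the regret in epoch $I$ according to the type of signal.

- **Idle.** The recommendation does at least as well on this event as $Y_{\rm old}$. Since $V^M(\pi^M)\ge V^M(Y_{\rm old})$ pointwise, the contribution is at most $\varepsilon_{I-1}$ per episode.
- **Probe.** This event has probability at most $q_0+q_{J-I}\le2^{-I}$, so it contributes at most $H2^{-I}\le\varepsilon_I$.
- **Copy.** By Lemma 3, the average contribution over stage $i$ of generation $j$ is at most
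$$
q_{j-1}(1+\eta_i)(\mathrm{OPT}-e_i)+q_{j-1}\eta_ic2^{-i}\le\varepsilon_I+2c2^{-I}\le2\varepsilon_I .
$$

Probe and copy signals occur in different episodes. Epoch $I$ therefore has regret at most $3J_I4^I(\varepsilon_{I-1}+2\varepsilon_I)$.

By (6), there is $B=\tilde O(L\Gamma)$ with $\varepsilon_I\le B2^{-I}$ for $0\le I\le I^*$. Each $\Delta_k$ is nonnegative, so we may complete the last epoch. This gives $\mathrm{Regret}(K)\le24BJ_{I^*}2^{I^*}$.

If $I^*\ge2$, then $J_{I^*}4^{I^*}\le8K$, and the regret is at most $24B\sqrt{8J_{I^*}K}$. If $I^*=1$, then $K\le12J_1$, and the regret is at most $HK\le H\sqrt{12J_1K}$. In both cases $J_{I^*}=\tilde O(L)$, which proves the bound. ∎

## 6 Conclusion

Exact incentive compatibility costs only a polynomial factor in tabular reinforcement learning under condition (2). The probability of persuading the first agent to explore may be exponentially small, but the learning time depends only on its logarithm.

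Our guarantees are Bayesian and count episodes. The algorithm needs exact posterior calculations, and we do not claim that it is computationally efficient. The polynomial is also not determined: Theorems 1 and 3 place the dependence on $L$ between linear and cubic.

## A Limits on the speed of exploration

We prove Theorem 3. As in the bandit lower bounds of [3], we test incentive compatibility against a fixed mixture of policies.

The states are an initial state, absorbing states *good* and *bad*, and $S-3$ ordinary states. Let $X$ be a hidden bit with $\mathbb P(X=1)=\gamma\le1/8$. One initial action is *risky*: it leads to *good* if $X=1$ and to *bad* otherwise. Every other initial action, and every action at an ordinary state, leads to a uniformly random ordinary state.

Independently of everything else, each $\theta_z$ is $0$ with probability $f_0$. Otherwise it is $1$ at *good*, $1/2$ at ordinary states and $1/16$ at the remaining two states. This prior satisfies (2) with the stated parameters.

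Put $H'=H-1$. A risky policy has value at most $H'(X+1/8)$. Let $F$ be the event that more than a quarter of the $n$ ordinary triples at steps $2,\dots,H$ have mean zero. Then
$$
\mathbb P(F)\le2^nf_0^{n/4}\le p:=f_0^{n/8}.
$$
Taking a safe first action and uniform actions afterwards is a mixture of policies with value at least $\frac38H'(1-\mathbf 1_F)$.

Let $R_k$ be the event that $\pi_k$ is risky, and let $a_k=\mathbb P(R_1\cup\dots\cup R_k)$. Until the first risky recommendation, the history does not depend on $X$ or on the rewards at *good*. The union is therefore independent of these variables. Sum (1) over risky $\pi$ and average $\pi'$ over the mixture:
$$
0\le\mathbb P(R_k,X=1)-\tfrac14\mathbb P(R_k)+\tfrac38p\le\gamma a_k-\tfrac14(a_k-a_{k-1})+\tfrac38p .
$$
Since $\gamma\le1/8$, this gives $a_k\le(1+8\gamma)a_{k-1}+3p$. With $a_0=0$,
$$
a_k\le3pk\,e^{8\gamma k}. \tag{7}
$$
Taking $\gamma=0$ proves (b).

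For (a), take $\gamma=10\epsilon/H$. With probability $\gamma(1-a_k)$, we have $X=1$ and no risky recommendation through episode $k$. On this event a fixed risky policy has conditional expected value at least $H'(1-f_0)$, while $V^M(\pi_k)\le1/16+H'/2$. Hence $\Delta_k\ge\gamma(1-a_k)H/5$.

If $\Delta_k\le\epsilon$, then $a_k\ge1/2$. By (7), either $6k\ge p^{-1/2}$ or $e^{8\gamma k}\ge p^{-1/2}$. These are the two terms in (a). ∎

## B Confidence sets and widths

We prove Lemma 2.

**(a)** Given $M$, draw in advance the independent outcomes that successive visits to each triple will contribute to $D$. For $n$ samples on an alphabet of size $2S$, the method of types [12, Theorem 11.2.1] gives
$$
\mathbb P\big(n\,\mathrm{KL}(\hat\mu\|\mu)>u\big)\le(n+1)^{2S}e^{-u}.
$$
Also $\mathrm{Hel}^2\le\mathrm{KL}$. A union bound over $z$ and $n\le N^2$ gives failure probability at most $ZN^2(N^2+1)^{2S}e^{-u}$. Since $N\ge4$, this is at most $e^{\iota-u}/N$.

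**(b)** Total variation is at most $\mathrm{Hel}$, so $\mu_z^M$ and $\mu_z^{M'}$ are within total variation $b_D(z)$. Couple the trajectories maximally at each step until they differ. Along the trajectory in $M$, let $h^*$ be the first $h$ with $\sum_{h'\le h}b_D(z_{h'})>1$, or $H+1$ if there is none. The event $\{h<h^*\}$ is determined by $z_1,\dots,z_h$. The coupling therefore fails with probability at most
$$
\mathbb E\sum_{h<h^*}b_D(z_h)+\mathbb P(h^*\le H)\le2W_D(M,\pi).
$$

**(c)** We use the counting argument of [13]. Suppose $z$ is visited $v_z$ times in these episodes. It is visited at most once per episode, so its $v$th visit contributes at most $2\sqrt{2\iota/v}$. Since $\sum_zv_z=Hn$, Cauchy–Schwarz gives
$$
\sum_kw_{D_k}(\xi_k)\le\sum_z4\sqrt{2\iota v_z}\le6\sqrt{\iota ZHn}.
$$

**(d)** We may assume $\beta\le2$. Stop each state trajectory when it reaches a triple in $U$. Before stopping, each transition has affinity $\sum\sqrt{P_zP'_z}\ge1-\beta/2$. By backward induction over steps, the stopped trajectory laws have affinity at least $(1-\beta/2)^H\ge1-H\beta/2$. Their squared Hellinger distance is thus at most $H\beta$, and so
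$$
\sqrt{\mathrm{hit}_U(P,\pi)}\le\sqrt{\mathrm{hit}_U(P',\pi)}+\sqrt{H\beta}.
$$
Squaring proves the claim. ∎
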